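\documentclass[letterpaper,10pt,onecolumn]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title{Active Target Defense Differential Game with a Slow Defender:\\ The Exact Critical Capture Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Attacker pursues a maneuvering Target, and a Defender with a positive capture radius tries to intercept the Attacker first. This paper determines the winner when the Target and the Defender are both slower than the Attacker. The players have simple motion in $\mathbb R^n$, $n\ge2$, and the two speed ratios are arbitrary in $(0,1)$. For every initial state we give the critical capture radius explicitly, up to quadratures. Below it, an Attacker that observes its opponents' velocities reaches the Target in finite time. Above it, the Target and the Defender keep the Attacker away using position measurements only. The case of equality is not decided. The solution comes from an exact reduction of the three-player game to a path problem for the shape of the triangle formed by the players. The cost of a path is measured in the Apollonian weak metric of the exterior of a Cartesian oval, and the optimal paths consist of circular arcs, an involute of the oval, and line segments.
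\end{abstract}

\section{Introduction}\label{sec:intro}

Many pursuit-evasion games with simple motion can be solved by comparing the regions that the players are able to reach first \cite{Isaacs}. The authors of \cite{Dorothy} justified this method for point capture by a faster pursuer when the payoff depends on the place of capture. The method does not apply to a slower pursuer with a capture radius. The evader may then have to fly around the capture circle, and optimal trajectories are curved \cite{Breakwell}, \cite{Hagedorn}.

In active target defense, an Attacker ($A$) pursues a Target ($T$) that is assisted by a Defender ($D$). The differential game with equally fast $A$ and $D$ was studied in \cite{Pachter14} and completed in \cite{Garcia21}. Garcia, Casbeer, and Pachter \cite{Garcia15} treated a faster Defender. They obtained the optimal interception point and the critical Target speed for survival from two Apollonius circles. Reference \cite{Liang} constructed a barrier for point capture by geometric arguments. The recent paper \cite{Zhao} allows positive capture radii and a Target confined to a surface, again with equally fast $A$ and $D$.

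A slower Defender has been studied for Targets that do not move. Fu and Liu \cite{Fu} considered a target area, and Das \textit{et al.} \cite{Das} found the barrier for a target point. The authors of \cite{Israeli} proposed the flyby distance between $A$ and $D$ as the payoff, and they computed solutions numerically for a fixed Target and aerodynamic motion. A maneuvering Target adds a new difficulty. While the Attacker goes around the Defender, the Target can hide behind the Defender, change sides, or lead the Attacker back toward it. To our knowledge, this game has not been solved.

In this paper we solve it for all Target/Attacker and Defender/Attacker speed ratios $\alpha,\beta\in(0,1)$ and in every dimension $n\ge2$. Let $r$ be the distance from $A$ to $D$. Represent the triangle $ADT$ by the complex number $\zeta$ for which it is similar to the triangle $0,1,\zeta$. We construct an explicit function $g$, with $0\le g\le1$, such that the critical capture radius is
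\[
\bar r=r\,g(\zeta).
\]
If the Defender's capture radius is smaller than $\bar r$, an Attacker that observes its opponents' velocities captures the Target. If it is larger, the Target survives. The function $g$ vanishes exactly on the set
\begin{equation}\label{eq:C}
C=\{c\in\mathbb C:\ |1-c|\le\alpha+\beta|c|\},
\end{equation}
which is bounded by a Cartesian oval. The inequality in \eqref{eq:C} is a rearrangement of the critical speed condition in \cite[Proposition~2]{Garcia15}, read here with $\beta<1$.

The key observation is that outside $C$ the Attacker can steer $\zeta$ along any curve it likes, and that it pays for doing so with a loss of range to the Defender. The worst-case rate of loss is the infinitesimal form of the Apollonian weak metric \cite{Papadopoulos}; see \cite{Hasto} for the symmetric inner metric. We show that the Attacker can do no better than to follow the cheapest curve to $\zeta=0$, and we find that curve. The Attacker's law generalizes parallel pursuit \cite{Petrosjan}. The team's law is the extremal aiming rule of Krasovskii and Subbotin \cite{Krasovskii}. Involutes also appear in the barriers of perimeter defense \cite{Shishika}, although there they are drawn in physical space.

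Section \ref{sec:game} formulates the game, and Section \ref{sec:reduced} reduces it to the shape variable. The critical radius is constructed in Section \ref{sec:critical}. Section \ref{sec:strategies} gives the strategies of both sides and proves the main result. Sections \ref{sec:examples} and \ref{sec:concl} contain examples and conclusions.

\section{Differential Game}\label{sec:game}

The positions $A,T,D\in\mathbb R^n$, $n\ge2$, satisfy
\[
\dot A=u,\quad \dot T=v,\quad \dot D=w,\qquad |u|\le1,\quad |v|\le\alpha,\quad |w|\le\beta,
\]
where the controls are measurable and $0<\alpha,\beta<1$. Define
\[
y=T-A,\qquad d=D-A,\qquad R=|y|,\qquad r=|d|.
\]
The Defender's capture radius is $r_c>0$. Initially $R>0$ and $r=r_0>r_c$, and play stops when $R=0$ or $r=r_c$. The Attacker wins if $R=0$ at a finite time and $r>r_c$ up to and including that time. Otherwise the Target-Defender team wins, either by intercepting the Attacker or by holding it off forever.

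As is customary for point capture, the Attacker uses nonanticipative strategies: $u$ may depend on the past and current values of $v$ and $w$. The team measures the three positions at prescribed instants, which have no finite accumulation point, and holds $v$ and $w$ constant between them. Two such strategies determine a unique play, so the two sides cannot both have a winning strategy. The Attacker's strategies below work against all measurable controls $v,w$.

\section{Reduced State Space}\label{sec:reduced}

The \emph{shape} of the state is the point $\zeta$ of the closed upper half-plane $H$ with
\[
|\zeta|=R/r,\qquad |1-\zeta|=|T-D|/r.
\]
The Target is captured when $\zeta=0$, and the players are collinear when $\zeta$ is real. For complex numbers we write $p\cdot p'=\Re(\bar p\,p')$. The set $C$ in \eqref{eq:C} is compact and symmetric about the real axis. It contains $1$ in its interior, and it does not contain $0$. For $\zeta\notin C$ and $\xi\in\mathbb C$ define
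\[
F(\zeta,\xi)=\max_{c\in C}\Re\frac{\xi}{\zeta-c}.
\]
The \emph{loss} of a piecewise $C^1$ path $\Gamma:[0,1]\to\mathbb C\setminus C$ is
\begin{equation}\label{eq:M}
M(\Gamma)=\max_{0\le t\le1}\int_0^tF(\Gamma,\dot\Gamma)\,dt'.
\end{equation}
It is nonnegative and does not depend on the speed at which the path is traversed.

\begin{proposition}\label{prop:steer}
Suppose that the players are not collinear and that $\zeta\notin C$. For every unit $\xi\in\mathbb C$ the Attacker has a control, depending smoothly on the state and on $v,w$, for which
\[
r\dot\zeta=\mu\xi,\qquad \mu\ge|1-\zeta|-\alpha-\beta|\zeta|>0.
\]
Under this control,
\begin{equation}\label{eq:rate}
-\frac{\dot r}{r}\le F(\zeta,\dot\zeta),\qquad \frac{|\dot r|}{r}\le\frac{|\dot\zeta|}{\dist(\zeta,C)}.
\end{equation}
\end{proposition}

\textit{Proof}. Identify the plane spanned by $d$ and $y$ with $\mathbb C$, so that $d=r$ and $y=r\zeta$. The derivatives of $|d|$, $|y|$, and $d\cdot y$ depend only on the projections of the velocities on this plane. Writing $u,v,w$ for these projections, we have
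\[
\dot r=\Re(w-u),\qquad r\dot\zeta=(v-u)-\zeta(w-u).
\]
Since $|v-\zeta w|\le\alpha+\beta|\zeta|<|1-\zeta|$, there is exactly one $\mu>0$ for which
\begin{equation}\label{eq:law}
u=\frac{v-\zeta w-\mu\xi}{1-\zeta}
\end{equation}
has unit length. This $\mu$ depends smoothly on the data and satisfies the stated lower bound. The Attacker uses \eqref{eq:law}, with no component normal to the plane, and obtains $r\dot\zeta=\mu\xi$.

We have $w\ne u$ because $\beta<1$. Let $c=(v-u)/(w-u)$. Then $(1-c)u=v-cw$, and taking moduli shows that $c\in C$. Moreover $r\dot\zeta=(c-\zeta)(w-u)$. Hence $\dot r/r=-\Re\big(\dot\zeta/(\zeta-c)\big)$, and \eqref{eq:rate} follows. $\square$

\section{Critical Capture Radius for Target Survival}\label{sec:critical}

The function $g$ is built from two families of circular arcs, each arc leaving $\partial C$ at a right angle. On each arc, $g$ will be a constant multiple of the distance to the arc's base point, truncated at~$1$.

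\subsection{Geometry of the Oval}

The circle $|c|=\lambda$ meets $C$ if and only if $\lambda_-\le\lambda\le\lambda_+$, where
\[
\lambda_-=\frac{1-\alpha}{1+\beta},\qquad \lambda_+=\frac{1+\alpha}{1-\beta}.
\]
The intersection is a proper arc centered on the positive real axis. The gradient of $|1-c|-\beta|c|$ has length at least $1-\beta$. Therefore $\partial C$ is a smooth Jordan curve. It need not be convex.

Parametrize $\partial C$ clockwise by arc length as $c(s)$, $0\le s\le 2L$, with $c(0)=\lambda_-$ and $c(L)=\lambda_+$. On $(0,L)$ we have $\Im c>0$, and $\lambda=|c(s)|$ is strictly increasing. Let $\tau=c'$ be the tangent, $\nu=i\tau$ the outer normal, and $\kappa$ the curvature, so that $\tau'=-\kappa\nu$. Define
\[
a=1-\beta^2-\frac{\alpha\beta}{\lambda},\qquad b=1-\alpha^2-\alpha\beta\lambda,
\]
and
\[
Q_s(\zeta)=a|\zeta|^2-2\Re\zeta+b
=|1-\zeta|^2-(\alpha+\beta|\zeta|)^2-\frac{\alpha\beta}{\lambda}(|\zeta|-\lambda)^2 .
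\]
The second expression shows that $Q_s\le0$ on $C$ and that $Q_s(c(s))=0$. It also shows that the gradient $2(ac-1)$ of $Q_s$ at $c=c(s)$ is a nonzero outer normal. Since $|ac-1|^2=1-ab$, we obtain
\begin{equation}\label{eq:nu}
\nu=\frac{ac-1}{q},\qquad q=\sqrt{1-ab}>0.
\end{equation}
For $\zeta\neq c(s)$ put
\[
m_s(\zeta)=\frac{\tau}{c-\zeta},\qquad \sigma_s(\zeta)=\Im m_s(\zeta)=\frac{(\zeta-c)\cdot\nu}{|\zeta-c|^2}.
\]
Expansion of $Q_s$ about $c$ gives
\begin{equation}\label{eq:Q}
Q_s(\zeta)=|\zeta-c|^2\big(a+2q\,\sigma_s(\zeta)\big).
\end{equation}
When $\zeta\to c(s)$ along $\partial C$, $\sigma_s(\zeta)\to-\kappa/2$. Consequently,
\begin{equation}\label{eq:support}
\sigma_s\le-\frac{a}{2q}\ \text{ on } C\setminus\{c(s)\},\qquad \kappa\ge\frac aq .
\end{equation}
If $a\ge0$, the tangent line at $c(s)$ therefore supports $C$. If $a>0$, it meets $C$ only at $c(s)$, and $\kappa>0$. Finally, for fixed $\zeta$ we have $\partial_sm_s=-i\kappa m_s-m_s^2$, so
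\begin{equation}\label{eq:dm}
\partial_s\Re m_s=\sigma_s^2+\kappa\sigma_s-(\Re m_s)^2 .
\end{equation}

\subsection{Arcs That End on the Real Axis}

For $0\le s\le L$ define $z$, $k$, $\sigma_0$, and $\Lambda$ by
\begin{equation}\label{eq:z}
z(s)=\min\Big\{0,\frac{b}{1+q}\Big\},\qquad k+i\sigma_0=m_s(z(s)),\qquad \Lambda(s)=\lambda_-\exp\int_0^sk .
\end{equation}
The coefficient $b$ is positive at $s=0$ and decreasing. Thus $z=0$ on an initial interval, which may be all of $[0,L]$. Where $b<0$, substitution gives $Q_s(z)=0$ and $az-1=-q$. In both cases the relation $2\Re c=a\lambda^2+b$ yields
\[
|c-z|^2=(1-az)(\lambda^2-z^2),
\]
so $|z|<\lambda$. Where $b<0$, differentiation of $Q_s(z)=0$ gives
\begin{equation}\label{eq:dz}
\frac{dz}{d\lambda}=-\frac{\alpha\beta}{2q}\Big(1-\frac{z^2}{\lambda^2}\Big)<0.
\end{equation}
From \eqref{eq:nu} we get $\tau\cdot(c-z)=(1-az)\Im c/q$ and $\lambda\lambda'=\Im c/q$. These identities and \eqref{eq:Q} give
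\begin{equation}\label{eq:k}
k=\frac{\Im c}{q(\lambda^2-z^2)}=\frac{\lambda\lambda'}{\lambda^2-z^2},\qquad
2q\sigma_0=\max\Big\{\frac{1-\alpha^2}{\lambda^2}-(1-\beta^2),\,-a\Big\}.
\end{equation}
Hence $k>0$ on $(0,L)$, $k(0)=k(L)=0$, and $\Lambda=\lambda$ as long as $b\ge0$. Also $\sigma_0\ge-a/(2q)\ge-\kappa/2$.

We next show that $k$ is $C^1$ and satisfies
\begin{equation}\label{eq:riccati}
k'=\sigma_0^2+\kappa\sigma_0-k^2 .
\end{equation}
By \eqref{eq:dm}, the two sides differ by $z'\Re\big(\tau/(c-z)^2\big)$, which vanishes where $b>0$. Where $b<0$ and $a\ne0$, we have $c-z=q(1+\nu)/a$. Since $(1+\nu)^2=2\nu(1+\Re\nu)$, the number $\tau/(c-z)^2$ is purely imaginary. At most two values of $s$ remain, and continuity covers them.

The first family of arcs is
\[
\gamma_s(\sigma)=c(s)-\frac{\tau(s)}{k(s)+i\sigma},\qquad 0\le s\le L,\quad \sigma_0(s)\le\sigma\le\infty .
\]
As $\sigma$ decreases, $\gamma_s$ runs from $c(s)$ to $z(s)$. On it $m_s=k+i\sigma$. By \eqref{eq:support}, it meets $C$ only at $c(s)$. Let $U=\{\Im\zeta>0\}\setminus C$.

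\begin{proposition}\label{prop:first}
Every nonzero point $\zeta\in\overline U$ equals $\gamma_s(\sigma)$ for exactly one pair $(s,\sigma)$, which depends continuously on $\zeta$. The function
\begin{equation}\label{eq:G}
G(\zeta)=\frac{|\zeta-c(s)|}{\Lambda(s)}=\frac1{\Lambda\,|k+i\sigma|}
\end{equation}
is continuous on $\overline U$, with $G(0)=1$. It is $C^1$ in $U$, where
\begin{equation}\label{eq:dG}
d\log G=\Re\frac{d\zeta}{\zeta-c(s)} .
\end{equation}
\end{proposition}

\textit{Proof}. The parameter set is a closed topological disk, and $\gamma$ maps it continuously into the Riemann sphere with the point $1$ removed. With $m=k+i\sigma$ we have
\[
\partial_\sigma\gamma=\frac{i\tau}{m^2},\qquad \partial_s\gamma=\frac{\tau(m^2+i\kappa m+k')}{m^2}.
\]
By \eqref{eq:riccati}, in the interior of the disk,
\begin{equation}\label{eq:jac}
\Im\frac{\partial_s\gamma}{\partial_\sigma\gamma}=(\sigma-\sigma_0)(\sigma+\sigma_0+\kappa)>0 .
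\end{equation}
Thus $\gamma$ is a local diffeomorphism there, with constant orientation.

The side $s=0$ is mapped onto $[0,\lambda_-]$, and the side $\sigma=\infty$ onto the upper half of $\partial C$. On the side $s=L$ we have $\gamma=\lambda_++1/\sigma$, which runs along the real axis from $\lambda_+$ through $\infty$ to $z(L)$. The side $\sigma=\sigma_0$ is mapped monotonically onto $[z(L),0]$. The boundary of the disk therefore traverses once the Jordan curve that bounds $U$ on the sphere.

Compose with $\zeta\mapsto1/(\zeta-1)$ and count preimages by winding numbers. Each point of $U$ has one preimage, and each point outside the closure of $U$ has none. Since $\gamma$ is open in the interior, no interior point is mapped to $\partial U$. By \eqref{eq:dz}, $\gamma$ is injective on the boundary, except that the endpoints with $b\ge0$ all go to $0$. At those endpoints \eqref{eq:G} equals $1$. The continuity statements now follow from compactness.

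In $d\log G$, the coefficient of $ds$ is $\Re m_s(\zeta)-k=0$. This gives \eqref{eq:dG}. $\square$

We need to know where $G\le1$. Suppose that $b<0$ and expand $Q_s$ about $z=z(s)$. For $\tilde c\in C$ we find $a|\tilde c-z|^2-2q\Re(\tilde c-z)\le0$, with equality at $\tilde c=c(s)$. Together with \eqref{eq:z} and \eqref{eq:G}, this gives
\begin{equation}\label{eq:axis}
\frac{d}{dz}\log G(z)=\Re\frac1{z-c(s)}=-\frac a{2q}=F(z,1).
\end{equation}
Since $a$ increases with $s$, the function $s\mapsto G(z(s))$ starts at $1$, is nonincreasing while $a\le0$, and is nondecreasing afterward. Hence
\begin{equation}\label{eq:unimodal}
G\le\max\{1,G(z(s))\}\quad\text{on }[z(s),0].
\end{equation}

The expression for $2q\sigma_0$ in \eqref{eq:k} is strictly decreasing in $\lambda$. Also $\sigma_0(0)=1/\lambda_->0$ and $\sigma_0(L)=1/(z(L)-\lambda_+)<0$. So $\sigma_0$ has a single zero $s_0$, and $a\ge0$ on $[s_0,L]$. For $s\le s_0$ we have $b\ge0$ or $a\le0$, and thus $G(z(s))\le1$.

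By \eqref{eq:G}, the maximum of $G$ on $\gamma_s$ is $G(z(s))$ if $s\le s_0$, and it is $1/\Lambda'(s)$ if $s\ge s_0$. Therefore $\Lambda'(s_0)\ge1$, whereas $\Lambda'(L)=0$. Define
\[
s_1=\min\{s\in[s_0,L):\ \Lambda'(s)=1\}.
\]
Then
\begin{equation}\label{eq:le1}
G\le1\quad\text{on }\gamma_s\text{ for all } s\le s_1 .
\end{equation}

\subsection{Arcs That End on an Involute}

Let $c(s_2)$, $L<s_2<2L$, be a lowest point of $C$. There $\nu=-i$. Since $\Im\nu=a\Im c/q$, we have $a(s_2)>0$. Because $a$ increases with $\lambda$, it follows that $a>0$ on $(s_1,s_2]$.

All tangent lines with $s\in[s_1,s_2]$ therefore support $C$, and $\arg\nu$ is strictly decreasing on this interval. The sign of $\Im\nu$ shows that $\arg\nu\in[0,\pi]$ on $[s_1,L]$ and $\arg\nu\in[-\pi/2,0]$ on $[L,s_2]$. For $s_1\le s\le s_2$ define
\[
\ell(s)=\Lambda(s_1)+s-s_1,\qquad I(s)=c(s)-\ell(s)\tau(s),
\]
and
\[
\tilde\gamma_s(\sigma)=c(s)-\frac{\tau(s)}{1/\ell(s)+i\sigma},\qquad 0\le\sigma\le\infty .
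\]
The curve $I$ is an involute of the oval, and $I'=\kappa\ell\nu$. The arc $\tilde\gamma_s$ is the semicircle with diameter $[c(s),I(s)]$ on the outer side of the tangent line. It meets $C$ only at $c(s)$. Since $k(s_1)=1/\ell(s_1)$, the first semicircle is the part $\sigma\ge0$ of $\gamma_{s_1}$. Let $\Sigma$ be the union of the semicircles.

Their position relative to the real axis will be used several times. We have $\Im I(s_1)\ge0$, and $\Im I$ increases strictly on $[s_1,L]$ and decreases strictly on $[L,s_2]$. The semicircles with $s\le L$ therefore lie in $H$, and their only possible real points are $I(s_1)$ and $\lambda_+$. The last semicircle lies below the real axis. A real point $x$ of a semicircle with $L<s<s_2$ satisfies $x>\lambda_+$, because $\Re\nu>0$ and $(x-c)\cdot\nu\ge0>(\lambda_+-c)\cdot\nu$.

\begin{proposition}\label{prop:second}
The semicircles are pairwise disjoint. The boundary of $\Sigma$ consists of the first and last semicircles, the involute, and the arc $c([s_1,s_2])$. The function
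\[
\tilde G(\zeta)=\frac{|\zeta-c(s)|}{\ell(s)}=\frac1{\sqrt{1+\ell^2\sigma^2}},\qquad \zeta=\tilde\gamma_s(\sigma),
\]
is continuous on $\Sigma$. For $0<\sigma<\infty$ it is smooth and satisfies \eqref{eq:dG}.
\end{proposition}

\textit{Proof}. Suppose that $\zeta$ lies on the semicircles $s<s'$. Then $\zeta\notin C$. Let $\theta=\arg\nu(s)-\arg\nu(s')$.

The case $\theta=\pi$ is impossible, because the two outer half-planes are then disjoint. If $\theta>\pi$, then $s<L$, so $\Im\zeta\ge0$. But in this case $-i$ is a nonnegative combination of $\nu(s)$ and $\nu(s')$. Both $(\zeta-c(s_2))\cdot\nu(s)$ and $(\zeta-c(s_2))\cdot\nu(s')$ are nonnegative, so $\Im\zeta\le\Im c(s_2)<0$, a contradiction.

Thus $\theta<\pi$. For $s<t<s'$, the normal $\nu(t)$ is a positive combination of $\nu(s)$ and $\nu(s')$. Furthermore, $(\zeta-c(t))\cdot\nu(s)\ge0$ and $(\zeta-c(t))\cdot\nu(s')>0$. Hence $\sigma_t(\zeta)>0$. By \eqref{eq:dm}, the function $\Phi(t)=\Re m_t(\zeta)-1/\ell(t)$ satisfies
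\[
\Phi'+\Big(\Re m_t+\frac1\ell\Big)\Phi=\sigma_t^2+\kappa\sigma_t>0\qquad(s<t<s').
\]
This is incompatible with $\Phi(s)=\Phi(s')=0$.

The map $\tilde\gamma$ is thus a continuous injection of a closed disk. This proves the statements about the boundary and about continuity. The pair $k=1/\ell$, $\sigma_0=0$ satisfies \eqref{eq:riccati}, so the computations that led to \eqref{eq:jac} and \eqref{eq:dG} apply again. $\square$

\subsection{The Critical Radius}

For $\zeta\in H$ define
\begin{equation}\label{eq:g}
g(\zeta)=\begin{cases}
0,&\zeta\in C,\\
\tilde G(\zeta),&\zeta\in\Sigma,\\
\min\{1,G(\zeta)\},&\text{otherwise,}
\end{cases}
\qquad\qquad \bar r=r\,g(\zeta).
\end{equation}
Extend $g$ to the lower half-plane by $g(\bar\zeta)=g(\zeta)$. Only the part of $\Sigma$ that lies in $H$ is used in this definition.

\begin{proposition}\label{prop:g}
The function $g$ is continuous, and $g(0)=1$. Moreover, $G\ge1$ on the set
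\[
W=\{\gamma_s(\sigma):\ s>s_1,\ 0<\sigma<\infty\}\setminus\Sigma .
\]
\end{proposition}

\textit{Proof}. The part of the involute in $H$ is an initial subarc, and $G(I(s_1))=1$. Along this subarc, \eqref{eq:dG} gives
\[
\frac{d}{ds}\log G(I(s))=\kappa\ell\,\frac{(I-\tilde c)\cdot\nu}{|I-\tilde c|^2}
\]
for some $\tilde c\in C$. This is nonnegative, since $I(s)$ lies on a supporting line with outer normal $\nu$. So $G\ge1=\tilde G$ on the subarc. On the first semicircle $G=\tilde G\le1$, and on $\partial C$ both functions vanish. The pieces of \eqref{eq:g} therefore agree on their common boundaries. If $0\in\Sigma$, then $0=I(s_1)$, so $g(0)=1$ in either case.

Suppose that $\zeta=\gamma_s(\sigma)\in W$ and $G(\zeta)<1$. By \eqref{eq:G}, $G<1$ on the whole subarc from $c(s)$ to $\zeta$. The point $c(s)$ lies on only one of the four sides of $\Sigma$, namely the arc of the oval. All points outside $C$ that are near $c(s)$ thus belong to $\Sigma$, and the subarc starts in $\Sigma$.

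The subarc cannot leave $\Sigma$ through the involute, where $G\ge1$. It cannot leave through the first semicircle, which belongs to a different arc $\gamma_{s_1}$. It cannot leave through the last semicircle, which is outside $H$. Hence $\zeta\in\Sigma$, a contradiction. $\square$

In one range of speeds the construction takes a particularly simple form.

\begin{proposition}\label{prop:simple}
Let $\alpha^2+\beta^2\le1$. Then $|c(s_1)|^2=(1-\alpha^2)/(1-\beta^2)$, and the tangent line at $c(s_1)$ passes through $0$. On the arcs $\gamma_s$ with $s\le s_1$ we have $g=|\zeta-c(s)|/|c(s)|$. On $\Sigma\cap H$ we have $g=|\zeta-c(s)|/\ell(s)$, where $\ell(s)$ is the length of a taut string that starts at $0$ and is wrapped clockwise around the oval up to $c(s)$. At all other points of $H\setminus C$ we have $g=1$.
\end{proposition}

\textit{Proof}. At $\lambda^2=(1-\alpha^2)/(1-\beta^2)$ we have $b=a\lambda^2$, and $a\ge0$ is equivalent to $\alpha^2+\beta^2\le1$. By \eqref{eq:k}, this value is $\lambda(s_0)$. Thus $z=0$ and $\Lambda=\lambda$ on $[0,s_0]$. It follows that $\Lambda'(s_0)=1$, so $s_1=s_0$ and $I(s_1)=0$.

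By \eqref{eq:axis}, $G(z(s))\ge1$ for all $s$. By \eqref{eq:G}, $G\ge1$ wherever $\sigma\le0$. The remaining points belong to $W$. $\square$

\section{Optimal Strategies}\label{sec:strategies}

\subsection{Capture Radius Below the Critical Value}

We first find a path with the required loss and then let the Attacker follow it.

\begin{proposition}\label{prop:path}
From every $\zeta\in H\setminus C$ there is a piecewise $C^1$ path $\Gamma$ to $0$ in $\mathbb C\setminus C$ with $M(\Gamma)\le-\log g(\zeta)$.
\end{proposition}

\textit{Proof}. Consider motion along an arc of either family, with $\sigma$ decreasing. For $\tilde c\in C\setminus\{c(s)\}$,
\[
\frac{|\zeta-\tilde c|}{|\zeta-c(s)|}=\frac{|m_s(\zeta)-m_s(\tilde c)|}{|m_s(\tilde c)|}.
\]
The real part of $m_s(\zeta)$ is constant. Its imaginary part $\sigma$ decreases and, by \eqref{eq:support}, is at least $\Im m_s(\tilde c)$. The ratio is therefore nonincreasing, so the maximum in the definition of $F$ is attained at $c(s)$. Hence the integral of $F$ is the increment of $\log G$ or of $\log\tilde G$, respectively. By \eqref{eq:axis}, the same holds for $\log G$ when moving to the right along $[z(L),0]$.

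Assume that $\zeta\ne0$, and let $(s,\sigma)$ be its coordinates in the first family.

\emph{Case 1: $s\le s_1$ or $\sigma\le0$.} Follow $\gamma_s$ to $z(s)$, and then follow the real axis to $0$. By \eqref{eq:G}, \eqref{eq:unimodal}, and \eqref{eq:le1}, $G\le\max\{1,G(\zeta)\}$ along this path. Thus $M\le-\log\min\{1,G(\zeta)\}$. This proves the claim if $\zeta\notin\Sigma$. It also provides a path of zero loss from $I(s_1)$.

\emph{Case 2: $\zeta\in\Sigma$.} Follow the semicircle through $\zeta$ to the involute. The integral of $F$ rises to $-\log\tilde G(\zeta)$. Next follow the involute back to $I(s_1)$. The direction of motion is $-\nu$, and the moving point lies on a supporting line with outer normal $\nu$, so $F\le0$. Finish with the path of zero loss from Case~1.

\emph{Case 3: $\zeta\in W$.} Here $g(\zeta)=1$. The set $W$ is relatively open in $H$. It is disjoint from the convex hull of $C$, because its points lie strictly beyond a supporting line. Move straight toward the nearest point of that hull. This segment stays in $H$ by symmetry, and $F\le0$ along it. Stop at the first point outside $W$. By continuity $g=1$ there, so Case~1 or Case~2 continues the path with zero loss. $\square$

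\begin{theorem}\label{th:A}
Let $\Gamma$ be a piecewise $C^1$ path in $\mathbb C\setminus C$ from the initial shape $\zeta_0$ to $0$. If $r_c<r_0e^{-M(\Gamma)}$, the Attacker has a winning strategy. In particular, it has one if $r_c<\bar r$ initially.
\end{theorem}

\textit{Proof}. Suppose first that $\Im\zeta_0>0$. Replace $\Gamma$ by an inscribed polygon with short sides. Reflect the parts of the polygon that lie below the real axis, and raise its intermediate vertices slightly. The function $F$ is locally Lipschitz and is invariant under conjugation of both arguments, so these operations change $M$ by arbitrarily little. We may therefore assume that $\Gamma$ is a polygon contained in $U$, except for its endpoint $0$.

On each side of the polygon the Attacker applies \eqref{eq:law}, with $\xi$ the direction of that side. The resulting differential equation is locally Lipschitz in the state and measurable in time, so it defines a nonanticipative strategy. The shape moves along $\Gamma$.

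The first inequality in \eqref{eq:rate} gives $r\ge r_0e^{-M(\Gamma)}>r_c$ throughout. The second gives an upper bound on $r$. Hence $|\dot\zeta|=\mu/r$ is bounded below by a positive constant, and $\zeta$ reaches $0$ in finite time. At that time $R=0$.

Now let $\zeta_0$ be real. Choose a unit vector $e$ orthogonal to $d(0)$, and let $\mu=|1-\zeta_0|-\alpha-\beta|\zeta_0|$. The control $u=(v-\zeta_0w-\mu e)/(1-\zeta_0)$ is admissible and gives $y-\zeta_0d=\mu te$. After an arbitrarily short time the players are no longer collinear. Join the new shape to $\zeta_0$ by a short segment, continue with $\Gamma$, and apply the first part.

The last assertion follows from Proposition \ref{prop:path}. $\square$

An Attacker that observes only past positions can execute this strategy with a small delay $\delta$. It then stays within $\delta$ of the trajectory above, so it comes within $\delta$ of the Target without being intercepted.

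\subsection{Capture Radius Above the Critical Value}

The team's strategy rests on the next proposition, which also covers the corners of $g$ on the real axis.

\begin{proposition}\label{prop:sub}
Let $0<g(\zeta)<1$. The one-sided derivative $h(\xi)$ of $\log g$ at $\zeta$ exists and is finite in every direction $\xi$. If $\eta\in\mathbb C$ satisfies $\Re(\eta\xi)\le h(\xi)$ for all $\xi$, then $\eta=1/(\zeta-c_0)$ for some $c_0\in C$.
\end{proposition}

\textit{Proof}. By symmetry we may assume that $\zeta\in H$. Let $c$ be the base point of the arc that defines $g(\zeta)$. If $\Im\zeta>0$, then $\log g$ is differentiable at $\zeta$ with differential \eqref{eq:dG}. This includes the points of the first semicircle, where $G$ and $\tilde G$ have the same value and the same differential. So we can take $c_0=c$.

Let $\zeta=x$ be real. Then $x\ne0$, and the differential \eqref{eq:dG} extends continuously to the real axis near $x$. Thus $h(\xi)=\Re\big(\xi/(x-c)\big)$ for $\Im\xi\ge0$, and $h(\bar\xi)=h(\xi)$. Testing with $\xi=\pm1,\pm i$ gives
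\begin{equation}\label{eq:eta}
\Re\eta=\Re\frac1{x-c},\qquad |\Im\eta|\le-\frac{\Im c}{|x-c|^2}.
\end{equation}
If $\Im c>0$, there is no such $\eta$. If $\Im c=0$, we can again take $c_0=c$.

If $\Im c<0$, then $x$ lies on a semicircle with $L<s<s_2$ and $\sigma>0$, and $x>\lambda_+$. By \eqref{eq:eta}, $\eta$ lies on the segment between $1/(x-c)$ and $1/(x-\bar c)$. Hence $c_0=x-1/\eta$ lies on the circle through $x$, $c$, and $\bar c$, on the arc from $c$ to $\bar c$ that avoids $x$. We show that this arc is contained in $C$.

The other real point $x_1$ of the circle is the zero of the decreasing function $t\mapsto(x-c)\cdot(c-t)$. At $t=\Re c$ this function equals $-(\Im c)^2<0$. At $t=1/a$ it equals $(q/a)(x-c)\cdot\nu>0$, by \eqref{eq:nu}. Since $0<a<1$, we get $1<x_1<x$.

Every point $\omega$ of the circle satisfies
\[
|1-\omega|^2=\Big(1-\frac2{x+x_1}\Big)|\omega|^2-\Big(\frac{2xx_1}{x+x_1}-1\Big),
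\]
and both expressions in parentheses are positive. Therefore $|1-\omega|-\alpha-\beta|\omega|$ is a concave function of $|\omega|\in[x_1,x]$. It vanishes at $|\omega|=|c|$ and is positive at $|\omega|=x$. It is thus nonpositive for $x_1\le|\omega|\le|c|$, which is the arc in question. $\square$

\begin{theorem}\label{th:T}
If $\bar r<r_c$ initially, the team has a strategy that keeps $R$ above a positive constant for as long as play continues, whatever the Attacker does.
\end{theorem}

\textit{Proof}. Regard $\bar r$ as a function of $X=(y,d)\in\mathbb R^{2n}$, equal to $0$ when $d=0$. It is continuous. Choose $r_*$ and $r_1$ with $\bar r(X(0))<r_*<r_1<r_c$, and define the closed set
\[
K=\{X:\ \bar r(X)\le r_*\}.
\]
Let $\hat X=(\hat y,\hat d)$ be a point of $K$ nearest to a given $X$, and let $p=(p_y,p_d)=X-\hat X$. We claim that
\begin{equation}\label{eq:normal}
|\hat d|>r_*\quad\Longrightarrow\quad|p_y+p_d|\le\alpha|p_y|+\beta|p_d| .
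\end{equation}

Assume that $p\ne0$. Then $\bar r(\hat X)=r_*$, so $0<g<1$ at $\hat X$. Since $\hat X$ is a nearest point, $p$ has nonpositive inner product with the initial velocity of any curve in $K$ that starts at $\hat X$.

The set $K$ is invariant under simultaneous rotations of $y$ and $d$. This gives $p_y\wedge\hat y+p_d\wedge\hat d=0$. If $\hat y$ and $\hat d$ are independent, it follows that $p_y$ and $p_d$ lie in their span. If $\hat y=x\hat d$ with $x$ real, it follows that $xp_y+p_d$ is parallel to $\hat d$. In both cases the four vectors lie in one plane. Identify this plane with $\mathbb C$. For $y$ and $d$ in it we have $\bar r=|d|\,g(y/d)$.

Use the local coordinates $\log d$ and $\zeta=y/d$, and let $\hat\zeta=\hat y/\hat d$. Write the inner product of $p$ with a variation $(\delta y,\delta d)$ as
\[
\Re\big(\mu\,\delta d/\hat d+\eta\,\delta\zeta\big).
\]
Rotation invariance shows that $\mu$ is real. With $h$ as in Proposition \ref{prop:sub}, the nearest point property gives $\mu t+\Re(\eta\xi)\le0$ for all real $t$ and all $\xi$ with $t+h(\xi)<0$. Hence $\mu\ge0$ and $\Re(\eta\xi)\le\mu h(\xi)$. If $\mu=0$, then $\eta=0$ and $p=0$. So $\mu>0$, and Proposition \ref{prop:sub} gives $\eta=\mu/(\hat\zeta-c_0)$ with $c_0\in C$. The inner product then equals
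\[
\mu\Re\frac{\delta y-c_0\,\delta d}{\hat y-c_0\hat d}.
\]
Consequently $p_d=-\bar c_0\,p_y$, and \eqref{eq:normal} is the inequality $|1-c_0|\le\alpha+\beta|c_0|$.

We now define the strategy. Since $g$ is continuous and $g(0)=1$, there is $\vartheta>0$ such that $g(\zeta)>r_*/r_1$ for $|\zeta|<\vartheta$. Fix $0<\varepsilon<\min\{r_c-r_1,\vartheta r_1/2\}$. Take sampling times $t_1=0$ and $t_{j+1}=t_j+\varepsilon/(4j)$, which tend to infinity. At time $t_j$ the team computes a vector $p$ for $X(t_j)$, and until $t_{j+1}$ it uses
\[
v=-\alpha\frac{p_y}{|p_y|},\qquad w=-\beta\frac{p_d}{|p_d|},
\]
where a quotient is taken to be $0$ if its denominator vanishes.

Suppose that play is in progress at $t_j$ and that $|p|<\varepsilon$. Then $|\hat d|>r_1$. By \eqref{eq:normal}, for every Attacker control,
\[
p\cdot\dot X=-\alpha|p_y|-\beta|p_d|-(p_y+p_d)\cdot u\le0 .
\]
Also $|\dot X|^2\le8$. For $t_j\le t\le t_{j+1}$ we therefore have
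\[
\dist(X(t),K)^2\le|X(t)-\hat X|^2\le\dist(X(t_j),K)^2+\frac{\varepsilon^2}{2j^2}.
\]
Since $X(0)\in K$ and $\sum1/(2j^2)<1$, induction gives $\dist(X(t),K)<\varepsilon$ throughout the play.

At any time, a nearest point of $K$ thus has $|\hat d|>r_1$, and hence $g(\hat\zeta)\le r_*/r_1$. It follows that $|\hat y|\ge\vartheta r_1$, and so $R\ge\vartheta r_1/2$. $\square$

Combining the two strategies gives the main result.

\begin{theorem}\label{th:main}
Let $n\ge2$ and $0<\alpha,\beta<1$, and consider any initial state with $R>0$ and $r>r_c>0$. Let $\bar r$ be given by \eqref{eq:g}. The Attacker has a winning strategy if $r_c<\bar r$, and the team has a winning strategy if $r_c>\bar r$. Moreover, $\bar r=0$ if and only if $\zeta\in C$. For $\zeta\notin C$,
\begin{equation}\label{eq:main}
\bar r=r\exp\Big(-\min_\Gamma M(\Gamma)\Big),
\end{equation}
where the minimum is over the piecewise $C^1$ paths from $\zeta$ to $0$ in $\mathbb C\setminus C$.
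\end{theorem}

\textit{Proof}. The assertions about the winner are Theorems \ref{th:A} and \ref{th:T}. The functions $G$ and $\tilde G$ vanish only on $\partial C$, so $\bar r=0$ exactly when $\zeta\in C$. Proposition \ref{prop:path} gives a path with $M\le-\log g(\zeta)$. If some path had $M<-\log g(\zeta)$, then both sides would have winning strategies for $\bar r<r_c<re^{-M}$, which is impossible. $\square$

Equivalently, for $\zeta\notin C$, $\bar r$ is the supremum of the flyby distances from the Defender that the Attacker can guarantee while capturing the Target.

\section{Examples}\label{sec:examples}

\textit{Example 1. Target between the Attacker and the Defender}. Let $0<\zeta\le\lambda_-$. This point lies on $\gamma_0$, and $\Lambda(0)=\lambda_-$. Therefore
\[
\bar r=r-\frac{1+\beta}{1-\alpha}R .
\]
This is the final separation of $A$ and $D$ when the Target and the Defender fly toward each other and the Attacker chases the Target.

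\textit{Example 2. Target hidden behind the Defender}. Let $\alpha=\beta=1/2$. Then $\lambda_+=3$, and Proposition \ref{prop:simple} applies with $c(s_1)=e^{i\pi/3}$. For real $\zeta$ slightly larger than $3$,
\[
\bar r=\frac{r(\zeta-3)}{\ell(L)}\,(1+o(1)),\qquad \ell(L)>1+|3-e^{i\pi/3}|=1+\sqrt7 .
\]
Numerically, $\ell(L)\approx4.6$. The straight-line calculation of Example~1 ignores the Attacker's detour around the Defender, and here it would give $r(\zeta-3)/3$. The radius actually needed is about two thirds of that value.

\textit{Example 3. Defender directly behind the Attacker}. Let $\zeta<0$. If $\alpha^2+\beta^2\le1$, then $G(z(s))\ge1$ for all $s$, and $g=1$ on the negative axis. The Attacker wins for every $r_c<r$.

If $\alpha^2+\beta^2>1$, then $b$ vanishes at some $s<L$. At that point $q=1$ and $a=(1-\alpha^2-\beta^2)/(1-\alpha^2)<0$. By \eqref{eq:axis}, for fixed $r$ and small $R$,
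\[
\bar r=r-\frac{\alpha^2+\beta^2-1}{2(1-\alpha^2)}\,R+o(R).
\]
Thus a slower Defender that starts directly behind the Attacker can, in some states, save the Target if and only if $\alpha^2+\beta^2>1$.

\section{Conclusions}\label{sec:concl}

The critical capture radius of the active target defense game with a slow Defender and a maneuvering Target was determined for all speed ratios $\alpha,\beta\in(0,1)$ and in all dimensions $n\ge2$. A winning strategy was given on each side of the barrier $\bar r=r_c$. The Cartesian oval behind the critical speed of \cite{Garcia15} governs the whole solution: the Attacker steers the shape of the engagement around it, and its least loss of range is given by \eqref{eq:main}. Two questions are not settled here. One is the outcome exactly on the barrier. The other is the largest separation between the Target and the Attacker that the team can enforce when it wins.

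\end{document}
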